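# Subdifferential Properties of Radially Continuous Functions: The Role of Lower Semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel characterized quasiconvexity and pseudoconvexity by subdifferentials, for functions that are both lower semicontinuous and radially continuous. We ask whether radial continuity alone is enough. On every Banach space of dimension at least two, we construct a bounded, upper semicontinuous, radially continuous function that is not quasiconvex and whose Clarke–Rockafellar subdifferential is empty at every point. A second example does the same for the lower Dini subdifferential, hence for the Hadamard, Fréchet and Lipschitz smooth subdifferentials. In the plane, the upper Dini subdifferential behaves in the opposite way. It satisfies a mean-value inequality for every real-valued radially continuous function, and the characterizations hold without lower semicontinuity. The upper Dini case remains open in finite dimensions greater than two.

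**Key Words.** Nonsmooth analysis, radial continuity, Clarke–Rockafellar subdifferential, Dini subdifferentials, mean-value inequality, quasiconvexity, pseudoconvexity.

## 1. Preliminaries

Let $X$ be a real Banach space. All functions considered are real-valued. A function is *radially continuous* if its restriction to every segment is continuous.

Quasiconvexity is a property of restrictions to segments. Accordingly, its characterizations by directional Dini derivatives need only radial hypotheses (Ref. 1). Its characterizations by subdifferentials (Refs. 2–5) rest on approximate mean-value theorems (Refs. 3, 6), and assume that the function is lower semicontinuous (l.s.c.). Several results of Aussel's unified treatment (Ref. 4) assume both lower semicontinuity and radial continuity. Our purpose is to find out whether the first assumption can be removed.

For $f:X\to\mathbb R$, let
$$f^{D+}(x,v)=\limsup_{t\downarrow0}\frac{f(x+tv)-f(x)}t,\qquad f^{D-}(x,v)=\liminf_{t\downarrow0}\frac{f(x+tv)-f(x)}t .$$
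Rockafellar's derivative, in the form that applies to arbitrary functions (Refs. 4, 7), is
$$f^\uparrow(x,v)=\sup_{\varepsilon>0}\ \limsup_{\substack{(u,\alpha)\to(x,f(x))\\ \alpha\ge f(u),\ t\downarrow0}}\ \inf_{\|v'-v\|<\varepsilon}\frac{f(u+tv')-\alpha}{t}.$$
The subdifferentials $\partial^{D+}f(x)$, $\partial^{D-}f(x)$ and $\partial^{CR}f(x)$ consist of the $x^*\in X^*$ that minorize the corresponding derivative in every direction. Ref. 4 also considers the Lipschitz smooth, Fréchet and lower Hadamard subdifferentials. For every function,
$$\partial^{LS}f\subset\partial^Ff\subset\partial^{H-}f\subset\partial^{D-}f\subset\partial^{D+}f. \tag{1}$$

The following properties are required for all $x,y\in X$ and all $x^*\in\partial f(x)$:

- $(Q)$: $\langle x^*,y-x\rangle>0\Rightarrow f(x)\le f(y)$.
- $(Q_s)$: $\langle x^*,y-x\rangle>0\Rightarrow f\le f(y)$ on $[x,y]$.
- $(Q^-)$: $\langle x^*,y-x\rangle<0\Rightarrow f\ge f(y)$ on $[x,y]$.
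- *Pseudoconvexity*: $\langle x^*,y-x\rangle\ge0\Rightarrow f(x)\le f(y)$.
- *Quasimonotonicity* [resp. *pseudomonotonicity*] of $\partial f$: $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$ [resp. $>0$] for all $y^*\in\partial f(y)$.

The statements under examination are collected below. Their renorming hypothesis holds in the Euclidean plane for all six subdifferentials.

**Proposition 1.1.** See Ref. 4, Sections 2–4. Let $\partial$ be one of the six subdifferentials above, let $X$ have a $\partial$-smooth renorm, and let $f$ be l.s.c. and radially continuous.

(a) Quasiconvexity of $f$, property $(Q)$, property $(Q_s)$ and quasimonotonicity of $\partial f$ are equivalent.

(b) The function $f$ is pseudoconvex iff it is quasiconvex and every $x$ with $0\in\partial f(x)$ is a global minimizer.

(c) The function $f$ is pseudoconvex iff $\partial f$ is pseudomonotone.

(d) If $f$ is continuous, then it is quasiconcave iff it satisfies $(Q^-)$.

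Ref. 4 treats $\partial^{CR}$ and $\partial^{D+}$ on an equal footing. We show that they separate once lower semicontinuity is removed. In the plane, all of Proposition 1.1 survives for $\partial^{D+}$ (Section 2), while $\partial^{D-}f$ or $\partial^{CR}f$ can be empty everywhere (Sections 3 and 4).

In real analysis, radially continuous functions on $\mathbb R^n$ are called linearly continuous. They are of the first Baire class, and their sets of discontinuity are very thin (Refs. 8–11). In our examples these thin sets contain every point at which the l.s.c. envelope has a Fréchet subgradient. This mechanism differs from the known ones for l.s.c. functions with empty subdifferential, which need infinite dimension; see Ref. 12 for a convex example on an incomplete space. We know of no earlier example like ours in finite dimensions.

We need one classical result, which goes back to Baire.

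**Proposition 1.2.** See Ref. 13. Let $f$ be separately continuous on a product $I\times J$ of open intervals. Then there is a dense $G_\delta$ set $A\subset J$ such that $f$ is jointly continuous at every point of $I\times A$.

A *continuity point* always means a point of joint continuity. By applying Proposition 1.2 in both variables, we see that a radially continuous function on an open rectangle has a dense set of continuity points in every segment.

The Euclidean norm is written $|\cdot|$, and $B(x,r)$ is an open disc. We put $e_1=(1,0)$ and $\operatorname{dist}(x,\emptyset)=+\infty$.

## 2. Upper Dini Subdifferential in the Plane

The idea of this section is that failures of lower semicontinuity themselves produce upper Dini subgradients.

**Proposition 2.1.** Let $f$ be radially continuous on an open rectangle $R=I\times J$. Suppose that $\langle x^*,e_1\rangle\le0$ for all $x\in R$ and $x^*\in\partial^{D+}f(x)$. Then $f$ is l.s.c. and nonincreasing in the first variable.

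**Proof.** Let $D$ be the set of points at which $f$ is not l.s.c., and let $P$ be its closure in $R$.

*Step 1. The function is nonincreasing on every horizontal segment in $R\setminus P$.*

Otherwise, after a translation, $f(0,0)<f(\ell,0)$ for some $\ell>0$, and $f$ is l.s.c. on a rectangle $R_0=[-\delta,\ell]\times[-\delta,\delta]$. Choose a smooth $\varphi$ with $\varphi'<0$ and
$$f(0,0)+\varphi(0)<\min\{f(-\delta,0)+\varphi(-\delta),\ f(\ell,0)+\varphi(\ell)\}.$$
Let $(s_n,y_n)$ minimize $f(s,y)+\varphi(s)+ny^2$ on $R_0$. Every cluster point has the form $(s,0)$ with $f(s,0)+\varphi(s)\le f(0,0)+\varphi(0)$, so it is interior to $R_0$. For large $n$, the vector $(-\varphi'(s_n),-2ny_n)$ is therefore a Fréchet subgradient of $f$. Its first coordinate is positive, contrary to the hypothesis.

It remains to prove that $P$ is empty. Assume that it is not. Let $E_n$ be the set of $x\in R$ such that, for every unit vector $v$, there is $t\in\,]0,1/n[$ with $x+tv\in R$ and
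$$f(x+tv)>f(x)+nt .$$

*Step 2. The set $P\cap\operatorname{int}E_n$ is dense in $P$.*

Let $O\subset R$ be open and meet $P$. Take $p\in O\cap D$ and real numbers $\alpha,\beta$ with
$$\liminf_{x\to p}f(x)<\alpha<\beta<f(p).$$
Put $t_0=\min\{1,\beta-\alpha\}/n$. For each unit vector $v$, there is $t_v\in\,]0,t_0[$ such that $p+t_vv$ is a continuity point at which $f>\beta$. By compactness of the unit circle, there is a disc $B(p,r)\subset O$ with the following property: for every $x\in B(p,r)$ and every unit vector $v$, some $t\in\,]0,t_0[$ satisfies $f(x+tv)>\beta$. Hence
$$B(p,r)\cap\{f<\alpha\}\subset E_n. \tag{2}$$

Choose $s\in\,]0,r/2[$ such that $p+se_1$ is a continuity point at which $f>\beta$. Then choose $x_0\in B(p,r/2)$ with $f(x_0)<\alpha$ and $f(x_0+se_1)>\beta$. These inequalities survive a small vertical displacement of $x_0$. By Proposition 1.2, we may thus assume that $[x_0,x_0+se_1]$ consists of continuity points.

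Let $x_1$ be the first point of this segment at which $f=\alpha$. By Step 1, the segment $[x_0,x_1[$ contains a point $x\in P$. It is a continuity point with $f(x)<\alpha$, so (2) gives $x\in O\cap\operatorname{int}E_n$.

*Step 3.* By the Baire theorem, some $x\in P$ belongs to every $E_n$. Then $f^{D+}(x,v)=+\infty$ for all $v\neq0$. Thus $e_1\in\partial^{D+}f(x)$, a contradiction. $\square$

**Theorem 2.1.** Let $f:\mathbb R^2\to\mathbb R$ be radially continuous, let $a\ne b$, and let $U$ be a neighborhood of $[a,b]$.

(i) For every $r<f(b)-f(a)$, there are $x\in U$ and $x^*\in\partial^{D+}f(x)$ with $\langle x^*,b-a\rangle>r$.

(ii) Suppose that $f(a)<f(b)$, and let $c=a+\tau(b-a)$ with $\tau\notin[0,1]$. Then there are $x\in U$ and $x^*\in\partial^{D+}f(x)$ with $\tau\langle x^*,c-x\rangle>0$.

In particular, $\partial^{D+}f$ is nonempty on a dense set.

**Proof.** (i) Subtract from $f$ a linear form that takes the value $r$ at $b-a$. Then apply Proposition 2.1 on a thin rectangle around $[a,b]$.

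(ii) Choose coordinates in which $c=0$ and $a,b$ lie on the positive first axis. The projective map $\Phi(s,y)=(1/s,y/s)$ is a smooth involution of the half-plane $s>0$, and it maps segments onto segments. So $F=f\circ\Phi$ is radially continuous, and
$$F^{D+}(z,w)=f^{D+}(\Phi(z),\Phi'(z)w).$$
Hence every $z^*\in\partial^{D+}F(z)$ has the form $\Phi'(z)^Tx^*$, where $x=\Phi(z)$ and $x^*\in\partial^{D+}f(x)$. For $z=(s,y)$, this gives
$$\langle z^*,e_1\rangle=\langle x^*,c-x\rangle/s .$$
The vector $\Phi(b)-\Phi(a)$ is a positive multiple of $\tau e_1$. Apply Proposition 2.1 to $F$ on a thin rectangle around $[\Phi(a),\Phi(b)]$, reversing the first axis if $\tau<0$. $\square$

**Theorem 2.2.** For $X=\mathbb R^2$ and $\partial=\partial^{D+}$, the equivalences (a)–(d) of Proposition 1.1 hold for every radially continuous $f:\mathbb R^2\to\mathbb R$, with no other continuity assumption. Each of the equivalent conditions implies that $f$ is continuous.

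**Proof.** We first recall why a radially continuous quasiconvex function on $\mathbb R^2$ is continuous. Near a point $x$, it is bounded above by its values at the vertices of a small square centered at $x$. So it is upper semicontinuous. Its sublevel sets are closed, because each point in the closure of a convex set is the endpoint of an open segment in that set, unless the set is a singleton. By a change of sign, the same conclusion holds for quasiconcave functions.

Pseudoconvexity and $(Q_s)$ each imply $(Q)$, and pseudomonotonicity implies quasimonotonicity. In view of Proposition 1.1, it is enough to prove three implications: $(Q)$ implies quasiconvexity, quasimonotonicity implies quasiconvexity, and $(Q^-)$ implies quasiconcavity.

Suppose that $f(z)>\lambda>\max\{f(x),f(y)\}$ for some $z\in\,]x,y[$. These inequalities survive a small translation of the three points orthogonally to their line. By Proposition 1.2, we may assume that this line consists of continuity points. Let $a$ be the last point of $[x,z]$ at which $f=\lambda$. Then $f>f(y)$ on a neighborhood of $[a,z]$. Theorem 2.1(ii) gives points $u$ arbitrarily close to $[a,z]$, and $u^*\in\partial f(u)$, with
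$$\langle u^*,y-u\rangle>0.$$
Thus $(Q)$ fails.

Now fix $z_1\in\,]z,y[$ with $f(z_1)>f(y)$. If $u$ is close enough to $[a,z]$, then $]u,y[$ contains a point $z'$ so close to $z_1$ that $f(z')>f(y)$. The open half-plane $U=\{w:\langle u^*,w-u\rangle>0\}$ contains $[y,z']$. Apply Theorem 2.1(ii) to this segment with $c=u$. It gives $w\in U$ and $w^*\in\partial f(w)$ with $\langle w^*,u-w\rangle>0$. Thus $\partial f$ is not quasimonotone.

Finally, suppose that $f(z)<\lambda<\min\{f(x),f(y)\}$ for some $z\in\,]x,y[$. Again we may assume that the line consists of continuity points. Let $b$ be the first point of $[z,y]$ at which $f=\lambda$. Then $f<f(x)$ on a neighborhood $U$ of $[z,b]$. Theorem 2.1(ii), with $c=x$, gives $u\in U$ and $u^*\in\partial f(u)$ with $\langle u^*,x-u\rangle<0$. Thus $(Q^-)$ fails. $\square$

## 3. Function without Lower Dini Subgradients

Theorem 2.1 breaks down if the upper limit is replaced by a lower limit. It does so even for functions that are continuous along all regular $C^2$ arcs, that is, $C^2$ arcs with nonvanishing velocity. Our building block is a discontinuous function of the classical kind studied by Rosenthal (Ref. 8).

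**Theorem 3.1.** Let $f_0:\mathbb R^2\to\mathbb R$ be locally Lipschitz. There is an upper semicontinuous function $f$, continuous along every regular $C^2$ arc, such that $f_0\le f\le f_0+1$ and
$$\forall x\in\mathbb R^2,\ \exists v\in\mathbb R^2:\quad f^{D-}(x,v)=-\infty.$$
In particular, $\partial^{D-}f(x)=\emptyset$ for every $x$.

**Proof.** *Step 1. The building block.* Let
$$H=\{(s,s^{3/2}):0\le s\le1\}\cup\{(s^{3/2},s):0\le s\le1\}.$$
Define $b(0)=1$ and
$$b(x)=(1-|x|^{1/3})_+\,\min\{1,\operatorname{dist}(x,H)/|x|^2\},\qquad x\ne0.$$
The function $b$ is upper semicontinuous, is locally Lipschitz off $0$, and vanishes on $H\setminus\{0\}$. A regular $C^2$ arc through $0$ stays within $O(|x|^2)$ of its tangent line. Near $0$, its points are therefore at distance at least a constant times $|x|^{3/2}$ from $H$. So $b(x)=1-|x|^{1/3}$ on the arc near $0$, and $b$ is continuous along the arc.

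There is $c>0$ with the following property.

(V) If $0<|x|\le1$, the directions of the rays from $x$ that meet $H\cap\{0<|y|\le|x|/4\}$ have angular measure at least $c$.

Indeed, $H\cap\{|y|\le|x|/4\}$ is connected. It contains $0$ and two points of norm $|x|/4$ whose angle at $0$ lies between $\pi/6$ and $\pi/2$. The triangle formed by these points contains a disc of radius comparable to $|x|$. So the angle it subtends at $x$ is bounded below.

*Step 2. The construction.* Put $S_0=\emptyset$. Suppose that $S_k$ is closed and countable, and that $f_k$ is locally Lipschitz on $\Omega_k=\mathbb R^2\setminus S_k$. Let
$$\varepsilon_k=2^{-k-2}\min\{1,\operatorname{dist}(\cdot,S_k)\}.$$
Choose $N_k\subset\Omega_k$, locally finite in $\Omega_k$, and write $d_k=\operatorname{dist}(\cdot,N_k)$. We take $N_k$ so dense that, for every $x\in\Omega_k\setminus N_k$,

- $\sqrt{d_k(x)}\le\varepsilon_k(x)$;
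- $f_k$ is Lipschitz on $B(x,2d_k(x))$ with constant at most $1/(16\sqrt{d_k(x)})$.

For $q\in N_k$, choose $r_q>0$ such that $3r_q\le\operatorname{dist}(q,N_k\setminus\{q\})$ and $r_q\le\varepsilon_k$ on $B(q,r_q)$. These discs are disjoint and form a locally finite family in $\Omega_k$. Put $w_k=0$ on $S_k$, and
$$w_k(x)=\sqrt{d_k(x)}+\sum_{q\in N_k}r_q\,b\Big(\frac{x-q}{r_q}\Big),\qquad x\in\Omega_k .$$
Let $f_{k+1}=f_k+w_k$ and $S_{k+1}=S_k\cup N_k$. The induction hypotheses are preserved.

We have $0\le w_k\le2\varepsilon_k$, so $w_k$ is continuous at the points of $S_k$. By Step 1, it is upper semicontinuous and continuous along regular $C^2$ arcs. The uniform limit $f=f_0+\sum_kw_k$ has these two properties as well, and $f_0\le f\le f_0+1$. Moreover,
$$0\le\sum_{l>k}w_l(y)\le|y-q|,\qquad q\in N_k,\ y\in\mathbb R^2. \tag{3}$$

*Step 3. Descent.* Let $q\in N_k$ and $|v|=1$. By (3), there is a constant $C$ such that, for small $t>0$,
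$$f(q+tv)-f(q)\le Ct+\sqrt t-r_q^{2/3}t^{1/3}.$$
So $f^{D-}(q,v)=-\infty$.

Now let $x$ belong to no $N_k$. Fix $k\ge1$, let $q$ be a nearest point of $N_k$, and put $\rho=|x-q|$. We claim that, for a set $A_k$ of directions whose measure is bounded below independently of $k$, the ray from $x$ contains a point $y$ with
$$|y-q|\le\rho/4,\qquad w_k(y)\le\tfrac12\sqrt\rho+\rho. \tag{4}$$
If $\rho\le r_q$, this follows from (V). If $\rho>r_q$, every $y\in B(q,\rho/4)$ satisfies (4), because any other disc $B(q',r_{q'})$ that meets $B(q,\rho/4)$ has $r_{q'}\le\rho/8$.

We have $w_k(x)\ge\sqrt\rho$, $0<|y-x|\le5\rho/4$ and $\sqrt\rho\le2^{-k-2}\le1/8$. Hence (3) and (4) give
$$f(y)-f(x)\le\tfrac5{64}\sqrt\rho-\tfrac12\sqrt\rho+\tfrac54\rho\le-\tfrac14\sqrt\rho\le-\frac{|y-x|}{5\sqrt\rho}.$$
The circle has finite measure, so some direction $v$ belongs to infinitely many $A_k$. For this direction, $f^{D-}(x,v)=-\infty$. $\square$

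## 4. Function without Clarke–Rockafellar Subgradients

For a locally bounded function $f$, let $f_*$ denote its l.s.c. envelope. In the preceding example, the points of the sets $N_k$ are local minimizers of $f_*$, and they are dense. The Clarke–Rockafellar subdifferential detects them in the limit. We therefore replace these isolated wells by descending valleys, and place the discontinuities on nowhere dense closed subsets of the valley floors.

**Theorem 4.1.** There is a bounded, upper semicontinuous, radially continuous function $f:\mathbb R^2\to\mathbb R$, neither quasiconvex nor quasiconcave, such that $f^\uparrow(x,0)=-\infty$ for every $x$. In particular, $\partial^{CR}f(x)=\emptyset$ for every $x$.

We use the slope of De Giorgi, Marino and Tosques (Ref. 14),
$$|\nabla g|(x)=\limsup_{y\to x}\frac{(g(x)-g(y))_+}{|x-y|}.$$
The first lemma contains two standard minimization arguments.

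**Lemma 4.1.** (i) Let $g_l$ be l.s.c. functions that converge uniformly to $g$ on an open set $\Omega\subset\mathbb R^2$. If $m$ is continuous and $|\nabla g_l|\ge m$ on $\Omega$ for all $l$, then $|\nabla g|\ge m$ on $\Omega$.

(ii) Let $f:\mathbb R^2\to\mathbb R$ be locally bounded, and let $x\in\mathbb R^2$. Suppose that, for every $M>0$, there is $\gamma>0$ such that
$$|y-x|<\gamma,\quad|f_*(y)-f(x)|<\gamma\quad\Longrightarrow\quad|\nabla f_*|(y)>M. \tag{5}$$
Then $f^\uparrow(x,0)=-\infty$.

**Proof.** (i) Suppose that $|\nabla g|(x)<c<m(x)$. Take a small closed disc centered at $x$ on which $m>c$, and on whose boundary the infimum of $g+c|\cdot-x|$ exceeds $g(x)$. For large $l$, the function $g_l+c|\cdot-x|$ attains its minimum over the disc at an interior point. There $|\nabla g_l|\le c$, a contradiction.

(ii) Fix $\varepsilon,M>0$. Let $(u,\alpha)$ be close to $(x,f(x))$ with $\alpha\ge f(u)$, and let $t>0$ be small. Let $y$ minimize $f_*+M|\cdot-u|$ on the closed disc of center $u$ and radius $\varepsilon t/2$. Then $f_*(y)\le\alpha-M|y-u|$.

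If $y$ is on the boundary, this reads $f_*(y)\le\alpha-M\varepsilon t/2$. If $y$ is interior, then $|\nabla f_*|(y)\le M$, and (5) forces $f_*(y)\le f(x)-\gamma\le\alpha-M\varepsilon t/2$. In both cases,
$$\inf_{|v'|<\varepsilon}\frac{f(u+tv')-\alpha}t\le-\frac{M\varepsilon}2.$$
Since $M$ is arbitrary, the upper limit in the definition of $f^\uparrow(x,0)$ is $-\infty$ for every $\varepsilon$. $\square$

In the next two lemmas, the following data are given:

- a nonempty open set $\Omega\subset\mathbb R^2$ and a number $\eta\in\,]0,1]$;
- continuous functions $f,m,\varepsilon$ on $\Omega$, with $\varepsilon>0$ and $|\nabla f|\ge m\ge2$.

Local finiteness is understood in $\Omega$.

**Lemma 4.2.** There is a locally Lipschitz function $h$ on $\Omega$, with $|h-f|\le\varepsilon$, that has the following property. For every positive continuous function $\sigma$ on $\Omega$, there is a locally finite family of compact oriented circular arcs in $\Omega$, lying on distinct circles, such that:

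(i) their union $T$ satisfies $\operatorname{dist}(\cdot,T)\le\sigma$ on $\Omega$;

(ii) the terminal point of each arc is the initial point of another one;

(iii) at each nonterminal point $y$ of an arc, the right derivative of $h$ with respect to arc length is at most $-(m(y)-\eta)$.

**Proof.** *Step 1. The function $h$.* We patch Moreau envelopes together. Choose a locally finite family of closed discs $D_i\subset\Omega$ such that the concentric discs $B_i$ of half the radius cover $\Omega$. Let $D_i'\subset\Omega$ be a slightly larger concentric closed disc. Let $P_i\ge0$ be smooth, zero on $B_i$ and positive on the boundary of $D_i$, with gradient of norm at most $\eta/4$. Put
$$g_i(x)=\min_{y\in D_i'}\Big\{f(y)+\frac{|x-y|^2}{2\lambda_i}\Big\},\qquad x\in D_i.$$
For $\lambda_i>0$ small enough, the following hold:

- $f-\varepsilon\le g_i\le f$ on $D_i$;
- $g_i+P_i>f$ on the boundary of $D_i$;
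- every minimizer $y$ is interior to $D_i'$ and satisfies $m(y)\ge m(x)-\eta/4$.

Define $h(x)=\min\{g_i(x)+P_i(x):x\in D_i\}$. Then $f-\varepsilon\le h\le f$, and the index $i$ does not attain the minimum near the boundary of $D_i$. So $h$ is locally a minimum of finitely many semiconcave functions. Thus $h$ is locally Lipschitz, and each point has a neighborhood on which $h-C|\cdot|^2$ is concave for some $C\ge0$.

Given $x$, take an index $i$ and a point $y$ that attain the two minima. Minimality of $y$ gives $|x-y|/\lambda_i\ge|\nabla f|(y)\ge m(x)-\eta/4$. The smooth function $f(y)+|\cdot-y|^2/(2\lambda_i)+P_i$ touches $h$ from above at $x$. Its gradient $p(x)$ at that point satisfies
$$|p(x)|\ge m(x)-\eta/2. \tag{6}$$

*Step 2. Local arcs.* Fix $z\in\Omega$, and a disc about $z$ on which $h$ is $L$-Lipschitz and $h-C|\cdot|^2$ is concave. Let $r,\theta>0$ be small. Let $A_z$ be a finite $\theta r$-dense subset of the circle of center $z$ and radius $r$.

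For $q\in B(z,\theta r)$, put $v=-p(q)/|p(q)|$, and choose $a\in A_z$ within $\theta r$ of $z+rv$. For every sufficiently small $\kappa\in\,]0,1]$, there is a unit-speed circular arc $\zeta$ from $q$ to $a$, of curvature $\kappa$ and length at most $2r$, with $|\zeta'(0)-v|\le5\theta$.

The right derivative of $h\circ\zeta$ at $0$ is at most $-|p(q)|+5\theta L$. Also, $h\circ\zeta$ is semiconcave, with second derivative at most $2C+L$. Its right derivative is therefore everywhere at most
$$-|p(q)|+5\theta L+2r(2C+L).$$
By (6) and the continuity of $m$, the arc satisfies (iii) if $\theta=\theta_z$ and $r=r_z$ are small enough. We also require $6r_z\le\min\{1,\operatorname{dist}(z,\mathbb R^2\setminus\Omega)\}$.

*Step 3. The family.* Write $\Omega$ as a locally finite union of compact sets. Cover each of them by finitely many discs $B(z,\theta_zr_z)$ centered in it. The corresponding discs $B(z,3r_z)$ form a locally finite family.

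Choose a locally finite set $N\subset\Omega$ that contains all the corresponding sets $A_z$ and satisfies $\operatorname{dist}(\cdot,N)\le\sigma$. For each $q\in N$, select one covering disc that contains $q$, and draw one arc as in Step 2. Each disc is selected finitely many times, so the family of arcs is locally finite. The freedom in $\kappa$ allows us to keep the circles distinct. $\square$

The next lemma makes the slope large outside a thin set $K$, and lifts the function above its envelope on $K$. That nowhere dense closed subsets of convex curves can carry the discontinuities of a linearly continuous function is known from Ciesielski and Glatzer (Ref. 9). Here the slope must be controlled as well.

**Lemma 4.3.** There are a nowhere dense set $K$, closed in $\Omega$, a function $u:\Omega\to\mathbb R$, and a continuous function $G:\mathbb R\to\mathbb R$ such that:

(i) $u$ is upper semicontinuous, radially continuous, and continuous on $\Omega\setminus K$, and $|u-f|\le\varepsilon$;

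(ii) $t\mapsto G(t)-t$ is nondecreasing, with values in $[0,\eta]$;

(iii) for each $p\in K$, there is $\gamma>0$ such that $u_*\le u(p)-\gamma$ on $K\cap B(p,\gamma)$;

(iv) $|\nabla(G\circ u_*)|\ge m-\eta$ on $\Omega$;

(v) $|\nabla(G\circ u_*)|\ge m'$ on $\Omega\setminus K$, where $m'$ is continuous, $m'\ge1/\eta$, and $m'(x)\to+\infty$ as $x$ tends to any point of $K$.

**Proof.** *Step 1. The valleys.* Apply Lemma 4.2 with $\varepsilon/3$. Let $L$ be a continuous function such that $h$ is $L(x)$-Lipschitz near each $x$. Choose $T$ so dense that $d=\operatorname{dist}(\cdot,T)$ satisfies
$$\sqrt d\le\frac\varepsilon3,\qquad\frac1{4\sqrt d}\ge\max\Big\{L+1,\ m,\ \frac2\eta\Big\}\qquad\text{on }\Omega\setminus T. \tag{7}$$
Let $V$ consist of the endpoints of the arcs and the points common to two arcs. It is locally finite, hence countable.

*Step 2. The function $G$ and the set $K$.* Cover $h(V)\cup\mathbb Q$ by open intervals of lengths $\ell_i$ with $\sum_i\sqrt{\ell_i}\le\eta/3$. Let $Z$ be the complement of their union. It is closed and nowhere dense. Put
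$$G(t)=t+\int_{]-\infty,t[\,\setminus Z}\operatorname{dist}(s,Z)^{-1/2}\,ds .$$
The integral over the $i$th interval is at most $3\sqrt{\ell_i}$, which proves (ii). Also, $\operatorname{dist}(\cdot,Z)\le\sum_i\ell_i\le\eta^2/9$.

Let $K=T\cap h^{-1}(Z)$. This set is closed in $\Omega$ and misses $V$. It is nowhere dense in each arc, since $h$ is continuous and strictly decreasing along the arc. Its nonempty intersections $K_j$ with the components of $T\setminus V$ form a locally finite family of disjoint compact sets.

*Step 3. The function $u$.* Choose disjoint open neighborhoods $W_j$ of the sets $K_j$, relatively compact in $\Omega$ and forming a locally finite family. Take them so small that, for $x\in W_j$, the unique nearest point of $T$ is the radial projection $\pi_j(x)$ onto the circle carrying $K_j$. On $W_j$, put
$$\rho_j(x)=\operatorname{dist}(\pi_j(x),K_j)^3,\qquad
\beta_j(x)=\begin{cases}1,&\text{if }d(x)\ge\rho_j(x),\\ d(x)/\rho_j(x),&\text{otherwise.}\end{cases}$$
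The function $\beta_j$ equals $1$ on $K_j$ and $0$ on $(T\cap W_j)\setminus K_j$. It is continuous off $K_j$ and upper semicontinuous on $W_j$.

Let $p\in K_j$ and $|v|=1$. A line has contact of order at most two with a circle, so $d(p+tv)\ge ct^2$ for some $c>0$ and all small $|t|$. On the other hand, $\rho_j(p+tv)\le8|t|^3$. Hence $\beta_j(p+tv)=1$ for small $|t|$, and $\beta_j$ is radially continuous.

Take smooth functions $\chi_j$ with values in $[0,1]$, compactly supported in $W_j$ and equal to $1$ on $K_j$. Take $\delta_j>0$ such that $\delta_j\chi_j$ is $1$-Lipschitz and $\delta_j\le\varepsilon/3$ on $W_j$. Define
$$u=h+\sqrt d+\sum_j\delta_j\chi_j\beta_j .$$
Then (i) holds. We have $u\ge h$, with equality on $T\setminus K$, which is dense in $T$. Therefore
$$u_*=h\quad\text{on }T. \tag{8}$$
Since $u=h+\delta_j$ on $K_j$, property (iii) follows.

*Step 4. Slopes.* By (ii), composition with $G$ does not decrease slopes.

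Let $x\in\Omega\setminus T$, so that $u_*=u$ near $x$. Move from $x$ at unit speed toward a nearest point of $\overline T$. The distance $d$ decreases at unit rate. If $x\in W_j$, then $\rho_j$ stays constant, so $\beta_j$ does not increase. By (7),
$$|\nabla(G\circ u_*)|(x)\ge\frac1{2\sqrt{d(x)}}-L(x)-1\ge\frac1{4\sqrt{d(x)}}\ge m(x). \tag{9}$$

Let $x\in T$. By Lemma 4.2(ii), it is a nonterminal point of some arc. Moving along that arc and using (8), we get $|\nabla u_*|(x)\ge m(x)-\eta\ge1$. Together with (9), this proves (iv). If $x\in T\setminus K$, then $G$ is of class $C^1$ near $h(x)$, and the same motion gives
$$|\nabla(G\circ u_*)|(x)\ge\operatorname{dist}(h(x),Z)^{-1/2}. \tag{10}$$

Finally, put
$$m'=\Big(4\sqrt d+\sqrt{\operatorname{dist}(h,Z)}\Big)^{-1}.$$
The expression in parentheses is continuous on $\Omega$, is at most $\eta$, and vanishes exactly on $K$. So (9) and (10) prove (v). $\square$

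**Proof of Theorem 4.1.** *Step 1. Iteration.* Start with
$$\Omega_0=\mathbb R^2,\qquad f_0(x_1,x_2)=2x_2+2\cos x_1,\qquad m_0=2.$$
Suppose that $f_k$ is locally bounded, upper semicontinuous and radially continuous on $\mathbb R^2$. Suppose also that, on the nonempty open set $\Omega_k$, the functions $f_k$ and $m_k$ are continuous and $|\nabla f_k|\ge m_k\ge2$. Apply Lemma 4.3 on $\Omega_k$ with
$$\eta_k=2^{-k-2},\qquad\varepsilon_k=\eta_k\min\{1,\operatorname{dist}(\cdot,\mathbb R^2\setminus\Omega_k)\}^2 .$$
It gives $K_k,u_k,G_k,m_k'$. Extend $u_k$ by $f_k$ outside $\Omega_k$, and put
$$f_{k+1}=G_k\circ u_k,\qquad\Omega_{k+1}=\Omega_k\setminus K_k,\qquad m_{k+1}=\max\{m_k',\,m_k-\eta_k\}.$$

On the whole plane, $|u_k-f_k|\le\varepsilon_k$ and $|(u_k)_*-(f_k)_*|\le\varepsilon_k$. Moreover, $\varepsilon_k(y)\le|y-x|^2$ whenever $x\notin\Omega_k$. Hence $f_{k+1}$ satisfies the induction hypotheses. Since $(f_{k+1})_*=G_k\circ(u_k)_*$, we also have, outside $\Omega_k$,
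$$f_{k+1}=G_k\circ f_k,\qquad(f_{k+1})_*=G_k\circ(f_k)_*,\qquad|\nabla(f_{k+1})_*|\ge|\nabla(f_k)_*|. \tag{11}$$

Because $|f_{k+1}-f_k|\le2\eta_k$, the sequence converges uniformly to a function $F$ with $|F-f_0|\le1$. This limit is upper semicontinuous and radially continuous, and $(f_k)_*\to F_*$ uniformly. Its values at $(-\pi,0)$, $(0,0)$, $(\pi,0)$, $(2\pi,0)$ are alternately at most $-1$ and at least $1$. So $F$ is neither quasiconvex nor quasiconcave.

*Step 2. Slope of the limit.* Let $l\ge k$ and $x\in\Omega_k$. If $x\in\Omega_l$, then
$$|\nabla(f_l)_*|(x)\ge m_l(x)\ge m_k(x)-1.$$
Otherwise $x\in K_i$ for some $i$ with $k\le i<l$. Then Lemma 4.3(iv) and (11) give
$$|\nabla(f_l)_*|(x)\ge m_i(x)-\eta_i\ge m_k(x)-1.$$
By Lemma 4.1(i),
$$|\nabla F_*|\ge m_k-1\quad\text{on }\Omega_k,\quad\text{for every }k. \tag{12}$$

*Step 3. Verification of (5).* Suppose that $x$ belongs to every $\Omega_k$. Then $\Omega_{k+1}$ is a neighborhood of $x$ on which $|\nabla F_*|\ge2^{k+2}-1$. So (5) holds at $x$.

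Suppose now that $x\in K_k$. By Lemma 4.3(ii)–(iii), there is $\gamma>0$ such that
$$f_{k+1}(x)-(f_{k+1})_*(y)\ge\gamma,\qquad y\in K_k\cap B(x,\gamma).$$
By (11), this difference does not decrease at later stages. Hence $F_*(y)\le F(x)-\gamma$ for these $y$. Thus, if $y$ is close to $x$ and $F_*(y)$ is close to $F(x)$, then $y\in\Omega_{k+1}$. For such $y$, (12) gives $|\nabla F_*|(y)\ge m_k'(y)-1$, which tends to $+\infty$ as $y\to x$. So (5) holds at $x$ in this case too.

Finally, let $f=\arctan F$. Then $f_*=\arctan F_*$ and $|\nabla f_*|=|\nabla F_*|/(1+F_*^2)$. So $f$ also satisfies (5) at every point, and Lemma 4.1(ii) completes the proof. $\square$

## 5. Consequences for Generalized Convexity

**Corollary 5.1.** Let $X$ be a Banach space with $\dim X\ge2$, and let $\partial$ be any operator contained in $\partial^{CR}$ or in $\partial^{D-}$. There is a bounded, upper semicontinuous, radially continuous function on $X$ that is neither quasiconvex nor quasiconcave and whose subdifferential is empty everywhere.

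This function is pseudoconvex, satisfies $(Q)$, $(Q_s)$ and $(Q^-)$, and has a quasimonotone subdifferential. Thus the equivalences (a), (b) and (d) of Proposition 1.1 fail for radially continuous functions, even upper semicontinuous ones.

**Proof.** Take $f$ from Theorem 4.1, or from Theorem 3.1 with $f_0=2\cos x_1$. In both cases, $f$ is bounded and is neither quasiconvex nor quasiconcave. Let $A:X\to\mathbb R^2$ be a continuous linear surjection, with linear right inverse $J$. Since
$$(f\circ A)(u+tJv)=f(Au+tv),$$
the function $f\circ A$ inherits the relevant derivative equal to $-\infty$ at each point. It also inherits the other properties of $f$. The conditions involving subgradients hold vacuously. $\square$

For the smaller subdifferentials, a truncation disproves (c) as well.

**Corollary 5.2.** Let $\dim X\ge2$ and $\partial^{LS}\subset\partial\subset\partial^{D-}$. There is a bounded radially continuous function $g$ on $X$ that is not pseudoconvex, although $\partial g(x)\subset\{0\}$ for all $x$, so that $\partial g$ is pseudomonotone.

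**Proof.** Let $F=f\circ A$ be the function just obtained from Theorem 3.1, and put $g=\min\{F,0\}$. If $F(x)\le0$, then $\partial^{D-}g(x)\subset\partial^{D-}F(x)=\emptyset$. If $F(x)>0$, then $g$ vanishes near $x$ on each line through $x$, so $\partial^{D-}g(x)=\{0\}$.

Since $f\ge2\cos x_1$, the function $g$ vanishes on a neighborhood of $0$, and so $0\in\partial g(0)$. But $g$ takes negative values. Hence it is not pseudoconvex. $\square$

## 6. Final Remarks

(i) In dimension one, radial continuity is continuity. In dimension two, the results above decide the question for all six subdifferentials: the characterizations of quasiconvexity hold without lower semicontinuity for $\partial^{D+}$, and for none of the other five.

(ii) For $\partial^{D+}$, these characterizations fail in every infinite-dimensional Banach space, for an elementary reason. If $\ell$ is a discontinuous linear form, then $-|\ell|$ is radially continuous, is not quasiconvex, and has no upper Dini subgradient. We have not decided the case $3\le\dim X<\infty$. The proof of Proposition 2.1 uses the density of continuity points in every segment, which can fail in $\mathbb R^3$.

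(iii) In Theorem 3.1, $C^2$ cannot be replaced by $C^1$. A function on the plane that is continuous along all regular $C^1$ arcs is continuous (Ref. 8), and so has Fréchet subgradients on a dense set.
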